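\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\def\qed{{\hfill$\square$}\medskip}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\F{\mathbb F}
\def\T{\mathbb T}
\def\calf{{\cal F}}
\def\cals{{\cal S}}
\def\calk{{\cal K}}
\def\call{{\cal L}}

\title{Sharp rates for the randomized optimal stopping\\ of fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fuhrman, Pham and Zeni represent a non-Markovian optimal stopping problem by a constrained backward stochastic differential equation (BSDE), which is the limit of problems where the intensity of a single jump is controlled and bounded by $n$. We find the exact order of this approximation when the reward is a fractional Brownian motion with Hurst index $H\ne1/2$, or a Gaussian Volterra process with a monotone kernel of the same type, plus a bounded deterministic running reward. The error on the value is bounded above and below by multiples of $n^{-H}$, and so is the error made by stopping on a uniform grid of mesh $1/n$. The error on the value process, uniformly in time, has exact order $n^{-H}\sqrt{\log n}$. As a consequence, a fixed Richardson extrapolation formula can improve the order for at most finitely many values of $H$.
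\end{abstract}

\noindent {\bf MSC Classification (2020):} 60G40, 60G22, 60H10, 60H07.

\section{Introduction}

Let $W$ be a real standard Brownian motion on a complete probability space $(\Omega,\calf,\P)$, with augmented filtration $\F=(\calf_t)$. We normalize the horizon to $1$ and write $\|Y\|^2_{\cals^2}=\E\sup_{t\in[0,1]}|Y_t|^2$. Given a continuous adapted obstacle $h$ with $\|h\|_{\cals^2}<\infty$ and a bounded measurable function $f:[0,1]\to\R$, we set
$$
R_t=h_t+\int_0^tf_s\,ds,\qquad I_0=\sup_{\tau}\E\,R_\tau,
$$
where $\tau$ runs over the $\F$-stopping times with values in $[0,1]$. By \cite{EK} we have $I_0=Y_0$, where $(Y,Z,K)$ solves the reflected BSDE
$$
Y_t=h_1+\int_t^1f_s\,ds+K_1-K_t-\int_t^1Z_s\,dW_s,\qquad
Y\ge h,\qquad \int_0^1(Y_s-h_s)\,dK_s=0,
$$
with $Y,K$ continuous, $K$ nondecreasing and $K_0=0$. Moreover $\tau_t=\inf\{u\ge t:Y_u=h_u\}$ is optimal for the problem starting at time $t$.

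In \cite{FPZ} the space is enlarged by an independent exponential variable $\eta$ with unit mean. A control is a positive bounded predictable process $\nu$, and it defines a probability $\bar\P_\nu$ under which $\eta$ has intensity $\nu$. It is shown there that
$$
J^n_0:=\sup_{\nu\le n}\bar\E_\nu\,R_{\eta\wedge1}
$$
equals $Y^n_0$, where $Y^n$ solves the penalized BSDE
\begin{equation}\label{pen}
Y^n_t=h_1+\int_t^1f_s\,ds+K^n_1-K^n_t-\int_t^1Z^n_s\,dW_s,\qquad
K^n_t=n\int_0^t(h_s-Y^n_s)^+ds .
\end{equation}
It is known from \cite{EK} that $(Y^n,K^n)\to(Y,K)$ in $\cals^2$. Hence $J_0^n\uparrow I_0$, and $\bar Y^n_t=Y^n_t1_{t<\eta}$ converges in $\cals^2$ to $\bar Y_t=Y_t1_{t<\eta}$, which is identified in \cite{FPZ} as the minimal solution of a BSDE with a sign constraint on the jump. That paper proposes this construction as a starting point for numerical methods, and gives no rate.

The problems $J^n_0$ can also be read as stopping at Poisson times, see \cite{DW}, \cite{Li}, and their convergence has been studied for semimartingale obstacles. For American options on a diffusion the order is $n^{-1}$ when the kinks of the payoff are convex and $n^{-1/2}$ otherwise \cite{HRW}. The order $n^{-1}$ is obtained in \cite{GW} for a class of non-Markovian semimartingale obstacles; see \cite{JLZ} for quadratic generators and \cite{CFL} for entropy regularization. These results leave out fractional Brownian motion, which is a standard test case for non-Markovian stopping algorithms \cite{BCJ}, \cite{BHRS}. For this process the modulus of continuity gives the upper bound $Cn^{-H}\sqrt{\log n}$, the same order as was found in \cite{BMNZ} for the discretization of the expected maximum. We are not aware of a better upper bound, or of any lower bound. A lower bound cannot follow from the roughness of the paths alone, since for $h=W$ and $f=0$ the error is zero.

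In this note we prove that, for fractional Brownian motion with any $H\neq1/2$, the exact order is $n^{-H}$ for the value and $n^{-H}\sqrt{\log n}$ for the value process in $\cals^2$. The argument also gives the exact order $n^{-H}$ for stopping on a uniform grid.

The two bounds on the value meet the same difficulty. A stopping rule can choose a time at which the recent noise is atypical, and we have to show that an optimal rule does so only to a bounded extent, at every scale. Gaussian integration by parts expresses this bias through the situations where stopping and continuing are tied. Combining integration by parts with a smoothed maximum is a familiar device for Gaussian suprema, see e.g.\ \cite{Ch}. The new step is Lemma \ref{ties}, which bounds the ties scale by scale. It uses a shift of $W$ that makes stopping more likely in one time interval and less likely in a later one.

\section{Statement of the main results}

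From now on $h$ is the continuous version of
$$
h_t=\int_0^tG(t,v)\,dW_v,
$$
where $G$ is deterministic and measurable, $G(t,\cdot)\in L^2(0,t)$, and $G(\cdot,v)$ is of class $C^2$ on $(v,1]$ for every $v\in(0,1)$. We set $\kappa=-\partial_tG$ and assume that, for some $H\in(0,1)$, $\alpha<1/2$ and $c_0\ge1$,
\begin{equation}\label{A1}
\E|h_t-h_s|^2\le c_0|t-s|^{2H},\qquad s,t\in[0,1],
\end{equation}
\begin{equation}\label{A2}
\frac1{c_0}\le\frac{\kappa(t,v)}{(t/v)^\alpha(t-v)^{H-3/2}}\le c_0,
\qquad|\partial_t\kappa(t,v)|\le c_0\,\frac{\kappa(t,v)}{t-v},\qquad 0<v<t\le1 .
\end{equation}
Kernels increasing in $t$ are reduced to this case by replacing $(G,W)$ with $(-G,-W)$. For $H\ne1/2$ the assumptions therefore cover the Riemann--Liouville kernel $(t-v)^{H-1/2}$, with $\alpha=0$. For $H\neq1/2$ they also cover fractional Brownian motion in its own filtration, with $\alpha=H-1/2$. Indeed, the derivative in $t$ of its kernel is a nonzero constant times $(t/v)^{H-1/2}(t-v)^{H-3/2}$, see \cite{Nu}, Section 5.1.3.

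Recall that $f$ is bounded and deterministic. Let $I^n_0$ be the supremum of $\E R_\tau$ over the stopping times with values in $\{0,1/n,\dots,1\}$. Our first result concerns the value.

\begin{Theorem}\label{value}
Under \eqref{A1}-\eqref{A2} there exist $c,C>0$, depending on $G$ and $f$, such that for every integer $n\ge1$
$$
c\,n^{-H}\le I_0-J^n_0\le C\,n^{-H},\qquad\quad
c\,n^{-H}\le I_0-I^n_0\le C\,n^{-H}.
$$
\end{Theorem}

The second result shows that the logarithm is present when the error is measured uniformly in time.

\begin{Theorem}\label{process}
Under \eqref{A1}-\eqref{A2} there exist $c,C>0$, depending on $G$ and $f$, such that for every integer $n\ge2$
$$
c\,n^{-H}\sqrt{\log n}\le\|Y-Y^n\|_{\cals^2}\le C\,n^{-H}\sqrt{\log n}.
$$
The same holds for $\|\bar Y-\bar Y^n\|_{\cals^2}$ on the enlarged space.
\end{Theorem}

The two orders differ because, on average, the obstacle oscillates no more around the optimal time than around a deterministic time.

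\begin{Theorem}\label{osc}
Under \eqref{A1}-\eqref{A2} there exists $C$, depending only on $H,\alpha,c_0$, such that for every $r>0$
$$
\E\sup_{t\in[0,1],\;|t-\tau_0|\le r}|h_t-h_{\tau_0}|\le C\,r^H .
$$
\end{Theorem}

Since the bounds in Theorem \ref{value} match up to constants, they also limit what extrapolation can achieve.

\begin{Corollary}\label{extra}
Assume \eqref{A1}-\eqref{A2}. Let $m_1<\dots<m_q$ be positive integers and let $w_1,\dots,w_q$ be real numbers with sum $1$. Then, with $c$ as in Theorem \ref{value},
$$
\limsup_{n\to\infty}\;n^H\Big|I_0-\sum_{j=1}^qw_jJ_0^{m_jn}\Big|\ge c\,\Big|\sum_{j=1}^qw_jm_j^{-H}\Big|,
$$
and the same holds with $I_0^{m_jn}$ in place of $J_0^{m_jn}$. The sum on the right vanishes for at most $q-1$ values of $H$.
\end{Corollary}

We do not know whether $n^H(I_0-J^n_0)$ converges. The proofs use the sign of $\kappa$ and the linearity of $h$ in $W$, so they do not cover nonlinear functions of fractional Brownian motion.

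\section{Proofs}

We keep the symbols $\P,\E$ on the enlarged space. A randomized stopping time is a $[0,1]$-valued stopping time $\theta$ of the filtration $(\calf_t\vee\sigma(\eta))$. Conditioning on $\eta$ shows that $\E R_\theta\le I_0$.

For an $\F$-predictable $\nu$ with values in $[0,n]$, consider the random probability on $[t,1]$
$$
\mu^\nu_t(du)=\nu_u\,e^{-\int_t^u\nu_s\,ds}\,du+e^{-\int_t^1\nu_s\,ds}\,\delta_1(du).
$$
Since $ny^+=\max_{0\le\nu\le n}\nu y$, comparison of \eqref{pen} with linear BSDEs gives
\begin{equation}\label{rep}
Y^n_t-h_t=\mathop{\rm ess\,sup}_{0\le\nu\le n}\E\Big[\int(R_u-R_t)\,\mu^\nu_t(du)\,\Big|\,\calf_t\Big].
\end{equation}
This is the dual representation of $\bar Y^n$ in \cite{FPZ}, with $\eta$ integrated out.

\medskip
\noindent{\bf Proof of Theorem \ref{value}.}
The upper bounds follow from Theorem \ref{osc}, which is proved below independently of them. For $I^n_0$ we use the stopping time $\lceil n\tau_0\rceil/n$. For $J^n_0$ we take $\nu_u=n1_{u>\tau_0}$ in \eqref{rep} and obtain
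$$
I_0-J^n_0\le\E\big[R_{\tau_0}-R_{(\tau_0+\eta/n)\wedge1}\big]\le C\,\E(\eta/n)^H+\|f\|_\infty/n .
$$
We postpone the lower bounds.
\qed

Until the end of the proof of Theorem \ref{osc}, $c$ and $C$ denote positive constants that depend only on $H,\alpha,c_0$.

For $k\in L^2(0,1)$, with norm $\|k\|$, let $W(k)=\int_0^1k\,dW$. We call $F$ {\em smooth} if $F=\phi(W(k_1),\dots,W(k_m))$ with $\phi$ of class $C^1$ and $\nabla\phi$ bounded. Its Malliavin derivative is $D_vF=\sum_i\partial_i\phi\;k_i(v)$, and we write $\partial_kF=\int_0^1k(v)D_vF\,dv$. Recall that $\E\,\partial_kF=\E[FW(k)]$, and that $\E[F|\calf_s]$ is smooth with derivative $1_{v\le s}\E[D_vF|\calf_s]$.

Let $\call$ be a closed subspace of $L^2(0,1)$. We call $\Psi$ a {\em supremum of size $\lambda$ over $\call$} if $\Psi=\sup_{k\in\calk}W(k)$ for a countable set $\calk\subset\call$ containing $0$, with $\sup_{k\in\calk}\|k\|\le\lambda$ and $\E\Psi\le\lambda$.

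\begin{Lemma}\label{gauss}
Let $F$ be bounded and smooth.
\begin{enumerate}
\item[(a)] If $\Psi$ is a supremum of size $\lambda$ over $\call$ and $\Pi$ is the orthogonal projection on $\call$, then $|{\rm Cov}(F,\Psi)|\le\lambda\,\E\|\Pi DF\|$.
\item[(b)] Let $A,B$ be smooth with values in $[0,1]$. If $F\ge0$, $\partial_kF=0$ and $\partial_kA\ge0\ge\partial_kB$, then
$$\E[F\,B\,\partial_kA]\le\|k\|\;\E[F\,(A+B)].$$
\end{enumerate}
\end{Lemma}

\noindent{\bf Proof.}
(a) By dominated convergence we may assume that $\calk$ is finite. For independent standard Gaussian vectors $\zeta,\zeta'$ and Lipschitz functions $\phi,\psi$ we have the classical identity (see \cite{BGH})
$$
{\rm Cov}(\phi(\zeta),\psi(\zeta))=\int_0^1\E\big[\nabla\phi(\zeta)\cdot\nabla\psi(t\zeta+\sqrt{1-t^2}\,\zeta')\big]\,dt .
$$
Write $F=\phi(\zeta)$ and $\Psi=\psi(\zeta)$ in orthonormal coordinates. Almost everywhere $\nabla\psi$ is an element of $\calk$, and the claim follows.

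(b) We may assume $\|k\|=1$. Take $\zeta=W(k)$ as the first orthonormal coordinate and fix the others. Then $F$ is constant, $A$ is a nondecreasing function of $\zeta$ and $B$ is a nonincreasing one. Splitting the integral at $0$ gives $\int_\R BA'\le A(0)+B(0)$. By monotonicity $A(0)\le2\E A(\zeta)$ and $B(0)\le2\E B(\zeta)$. Since the Gaussian density is less than $1/2$, we obtain $\E[BA'(\zeta)]\le\E[A(\zeta)+B(\zeta)]$.
\qed

We now introduce a family of smooth, nearly optimal rules. Fix an integer $N\ge1$, a number $\bar p\in(0,1]$ and $\delta>0$. Let $\T=\{0,1/N,\dots,1\}$. Sums and products over $s,s'$ always run in $\T$. An {\em $(N,\bar p)$-rule} is an adapted family $(p_s)_{s\in\T}$ of conditional stopping probabilities, with $p_1=1$ and $p_s\in[0,\bar p]$ for $s<1$. For real $u\le t$ we set
$$
\rho_t=\prod_{s\le t}(1-p_s),\qquad\rho_{u,t}=\prod_{u<s\le t}(1-p_s),\qquad
\theta=\min\{s\in\T:\rho_s\le e^{-\eta}\}.
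$$
Then $\theta$ is a randomized stopping time and $\P(\theta>t\,|\,\calf_1)=\rho_t$. Let ${\rm val}(N,\bar p)$ be the supremum of $\E R_\theta$ over such rules.

Let $\beta(y)=\bar p\,\delta\log(1+e^{y/\delta})$. Put $V_1=R_1$, $p_1=1$, and define backward in $s\in\T$
\begin{equation}\label{scheme}
U_s=R_s-\E[V_{s+1/N}|\calf_s],\qquad V_s=R_s-U_s+\beta(U_s),\qquad p_s=\beta'(U_s).
\end{equation}
From now on $p,\rho,\theta$ refer to this rule. We have $\bar p\,y^+\le\beta(y)\le y\beta'(y)+\delta$. By backward induction, the first inequality gives $V_0\ge{\rm val}(N,\bar p)$ and the second gives $V_0\le\E R_\theta+N\delta$. Thus
\begin{equation}\label{nearopt}
\E R_\theta\ge{\rm val}(N,\bar p)-N\delta .
\end{equation}

All the variables in \eqref{scheme} are smooth. For $s\in\T\cap(0,1)$, $u\ge0$ and $x>0$, define
$$
S_s(u)=\E[\rho_{s,s+u}|\calf_s],\qquad\hat S_s(u)=S_s(u)1_{u\le s},
$$
$$
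g_s(x)=\int_0^\infty(1+u/s)^\alpha(x+u)^{H-3/2}S_s(u)\,du .
$$
Here $S_s(u)$ is the conditional probability of waiting longer than $u$ after continuing at $s$, and it vanishes for $u\ge1-s$. The three functions are nonincreasing, and $g_s(x)\le2^{3/2}g_s(2x)$.

For $v<s$ and $s'=s+1/N$, differentiation of \eqref{scheme} gives
$$
D_vU_s=\int_s^{s'}\kappa(t,v)\,dt+\E[(1-p_{s'})D_vU_{s'}|\calf_s],
$$
where the last term is absent if $s'=1$. By iteration $D_vU_s=\int_0^{1-s}\kappa(s+u,v)S_s(u)\,du$, so that \eqref{A2} yields
\begin{equation}\label{DU}
c_0^{-1}(s/v)^\alpha g_s(s-v)\le D_vU_s\le c_0\,(s/v)^\alpha g_s(s-v),\qquad 0<v<s .
\end{equation}
For $v>s$ we have $D_vU_s=0$. By the product rule,
\begin{equation}\label{Drho}
-D_v\rho_t=\sum_{s\le t,\;0<s<1}\rho_{s-}\,\beta''(U_s)\,D_vU_s\;\rho_{s,t}.
\end{equation}
This suggests the notation
$$
\langle\Phi\rangle=\sum_{0<s<1}\E\big[\rho_{s-}\,\beta''(U_s)\,\Phi_s\big]
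$$
for a nonnegative family $(\Phi_s)$. It is the integral of $\Phi$ against a positive measure, which for small $\delta$ weights the near ties $U_s\approx0$. The constants in the next three lemmas do not depend on $N,\bar p,\delta,f$.

\begin{Lemma}\label{ties}
For all $x,y>0$,
$$
\langle g(x)\,\hat S(y)\rangle\le C\big(x^{(H-1)/2}\,y^{-H/2}+y^{-1/2}\big).
$$
\end{Lemma}

\noindent{\bf Proof.}
{\em Step 1.} We show that
\begin{equation}\label{L1}
\big\langle1_{s\ge x}\;g(x)\,(S(x)-S(2x))\big\rangle\le Cx^{-1/2}.
\end{equation}
Let $\ell=x/4$ and group the dates $s\ge x$ in cells $[a,a+\ell)$, where $a\ge4\ell$ is a multiple of $\ell$. Only the cells with $a+x<1$ contribute. Fix one of them and set
$$
A=1-\prod_{a\le s<a+\ell}(1-p_s),\qquad B=1-\rho_{a+4\ell,a+9\ell},\qquad
k=1_{[a-\ell,a]}-M\,1_{[a+\ell,a+2\ell]},
$$
with $M=2^{|\alpha|}c_0^2$. For $s$ in the cell only the first part of $k$ acts on $U_s$, and \eqref{DU} gives $\partial_kU_s\ge c\,x\,g_s(x)$. For $a+4\ell<s<1$ and $v\in[a-\ell,a]$, \eqref{DU} and the monotonicity of $g_s$ give $D_vU_s\le M\,D_{v+2\ell}U_s$, so that $\partial_kU_s\le0$. Therefore
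$$
\partial_kA\ge0\ge\partial_kB,\qquad\partial_k\rho_{a-\ell}=0 .
$$
For $s$ in the cell we have $(s+x,s+2x]\subset(a+4\ell,a+9\ell]$, and hence
$$
\rho_{s-}\,(\rho_{s,s+x}-\rho_{s,s+2x})\le\rho_{a-\ell}\;B\prod_{a\le s'<a+\ell,\;s'\ne s}(1-p_{s'}).
$$
We multiply by the nonnegative $\calf_s$-measurable variable $\beta''(U_s)\partial_kU_s$, sum over the cell and take expectations. With Lemma \ref{gauss}(b) this gives
\begin{eqnarray*}
c\,x\,\big\langle1_{a\le s<a+\ell}\;g(x)(S(x)-S(2x))\big\rangle
&\le&\E[\rho_{a-\ell}\,B\,\partial_kA]\;\le\;\|k\|\,\E[\rho_{a-\ell}(A+B)]\\
&\le&C\sqrt x\;\P(a-\ell<\theta\le a+9\ell).
\end{eqnarray*}
The last inequality holds because $A$ and $B$ are at most $1-\rho_{a-\ell,a+9\ell}$. The sum of these probabilities over $a$ is at most $10$, which proves \eqref{L1}.

{\em Step 2.} We show that
\begin{equation}\label{L2}
\big\langle1_{x\le s<2x}\;g(x)\,S(x)\big\rangle\le Cx^{-1/2}.
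\end{equation}
The left side is zero if $x\ge1/2$. Otherwise let $k=1_{[x/2,x]}$. By \eqref{DU}, $\partial_kU_s\ge0$ for every $s$. For $x\le s<2x$ we have moreover $\partial_kU_s\ge c\,x\,g_s(x)$ and $\E[\rho_{s,2x}|\calf_s]\ge S_s(x)$. By \eqref{Drho},
$$
c\,x\,\big\langle1_{x\le s<2x}\;g(x)S(x)\big\rangle\le-\E\,\partial_k\rho_{2x}=-\E[\rho_{2x}W(k)]\le\sqrt x .
$$

{\em Step 3.} Adding \eqref{L1} and \eqref{L2} we obtain
\begin{equation}\label{L3}
\big\langle g(x)\,(\hat S(x)-\hat S(2x))\big\rangle\le Cx^{-1/2},\qquad x>0 .
\end{equation}
Restricting the integral that defines $g_s(x)$ to $u\le x$ shows that $g_s(x)\ge c\,x^{H-1/2}\hat S_s(x)$. Hence
$$
\big\langle\hat S(x)^2-\hat S(2x)^2\big\rangle\le2\big\langle\hat S(x)(\hat S(x)-\hat S(2x))\big\rangle\le Cx^{-H}.
$$
Summing over $x,2x,4x,\dots$ gives
\begin{equation}\label{square}
\langle\hat S(x)^2\rangle\le Cx^{-H}.
\end{equation}
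Next we split the integral that defines $g_s(x)$ at $u=s$. Since $x+u\ge(s+u)/2$ for $u\ge s$,
$$
g_s(x)\le C\int_0^\infty(x+u)^{H-3/2}\hat S_s(u)\,du+C\,g_s(s).
$$
By the Cauchy--Schwarz inequality and \eqref{square}, the first term contributes to $\langle g(x)\hat S(y)\rangle$ at most
$$
Cy^{-H/2}\int_0^\infty(x+u)^{H-3/2}u^{-H/2}\,du\le Cy^{-H/2}x^{(H-1)/2},
$$
where the integral converges because $H<1$. For the second term, note that $g_s(s)\le g_s(z)$ whenever $\hat S_s(z)\neq0$. Thus
$$
g_s(s)\hat S_s(y)\le\sum_{j\ge0}g_s(2^jy)\big(\hat S_s(2^jy)-\hat S_s(2^{j+1}y)\big),
$$
and by \eqref{L3} its contribution is at most $Cy^{-1/2}$.
\qed

The next lemma says that $\theta$ selects the recent noise with a bounded bias. For an arbitrary random time one would lose a factor $\sqrt{\log(1/r)}$.

\begin{Lemma}\label{bias}
Let $r>0$. For each integer $i\ge0$ let $\Psi_i$ be a supremum of size $\lambda$ over the space $\call_i$ of functions vanishing before time $(i-5)r$. Then $\E\,\Psi_{\lfloor\theta/r\rfloor}\le C\lambda$.
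\end{Lemma}

\noindent{\bf Proof.}
The indices $i<12$ contribute at most $12\lambda$. Let $\chi(z)=(1-{\rm dist}(z,[0,1]))^+$ and, for $i\ge12$, let
$$
F_i=\E[\chi(\theta/r-i)\,|\,\calf_1]=\frac1r\int_{(i-1)r}^{(i+2)r}\chi'(t/r-i)\,\rho_t\,dt .
$$
We have $\P(\lfloor\theta/r\rfloor=i\,|\,\calf_1)\le F_i$ and $\sum_iF_i\le2$. Let $\Pi_i$ be the projection on $\call_i$. Since $\Psi_i\ge0$, by Lemma \ref{gauss}(a) it suffices to prove that $\sum_{i\ge12}\E\|\Pi_iDF_i\|\le C$.

We compute $\Pi_iDF_i$ from \eqref{Drho}. The only terms that occur have $(i-5)r\le v<s\le t\le(i+2)r$. For these, $s/v\le2$, $s-v\le7r$ and $t-s\le7r\le s$, so that $\E[\rho_{s,t}|\calf_s]=\hat S_s(t-s)$. Each $s$ occurs for at most seven values of $i$. By \eqref{DU} and the triangle inequality,
$$
\sum_{i\ge12}\E\|\Pi_iDF_i\|\le\frac Cr\int_0^{7r}\big\langle\|g\|_{L^2(0,7r)}\,\hat S(y)\big\rangle\,dy .
$$
As $g_s$ is nonincreasing, $\|g_s\|_{L^2(0,7r)}\le\sum_{j\ge1}\sqrt{x_j}\,g_s(x_j)$ with $x_j=7r\,2^{-j}$. By Lemma \ref{ties} the right side is at most
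$$
\sum_{j\ge1}\frac Cr\int_0^{7r}\big((x_j/y)^{H/2}+(x_j/y)^{1/2}\big)\,dy\le C\sum_{j\ge1}2^{-jH/2},
$$
which is finite.
\qed

To apply this to the obstacle we separate the recent noise from the remote noise. For $0\le a<u\le1$ we have
\begin{equation}\label{kernel}
\|\kappa(u,\cdot)\|_{L^2(0,a)}\le C(u-a)^{H-1},\qquad
\|\partial_u\kappa(u,\cdot)\|_{L^2(0,a)}\le C(u-a)^{H-2}.
\end{equation}
Indeed, the range $v<u/2$ contributes at most $Cu^{2H-2}$ to the square of the first norm, because $\alpha<1/2$, and on the remaining range $(u/v)^\alpha$ is bounded. The second bound follows from the first and \eqref{A2}. Define, in continuous versions,
$$
X^a_t=\int_a^tG(t,v)\,dW_v,\qquad\Theta^a_t=\int_0^a\kappa(t,v)\,dW_v,\qquad t>a,
$$
with $X^0=h$ and $\Theta^0=0$ on $[0,1]$. By the stochastic Fubini theorem,
\begin{equation}\label{split}
h_{t'}-h_t=X^a_{t'}-X^a_t-\int_t^{t'}\Theta^a_u\,du
\end{equation}
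for $t,t'>a$, and for all $t,t'$ if $a=0$. Finally let $a_r(s)=(\lfloor s/r\rfloor-2)^+\,r$.

\begin{Lemma}\label{local}
Let $r>0$, $a=a_r(\theta)$ and $\Delta=[\theta-r,\theta+r]\cap[0,1]$. Then
$$
\E\sup_{t,t'\in\Delta}|X^a_{t'}-X^a_t|\le Cr^H,\qquad\E\sup_{u\in\Delta}|\Theta^a_u|\le Cr^{H-1}.
$$
In particular, by \eqref{split}, $\E\sup_{t\in\Delta}|h_t-h_\theta|\le Cr^H$.
\end{Lemma}

\noindent{\bf Proof.}
On $\{\lfloor\theta/r\rfloor=i\}$ we have $\Delta\subset Q_i:=[(i-1)r,(i+2)r]\cap[0,1]$, and $a_r(\theta)$, $a_{2r}(\theta)$ take the deterministic values
$$
b=(i-2)^+r,\qquad b'=(2\lfloor i/2\rfloor-4)^+r,\qquad\text{where }(i-5)r\le b'\le b .
$$
The integrand of $X^b_{t'}-X^b_t$ is the restriction to $[b,1]$ of the integrand of $h_{t'}-h_t$. By \eqref{A1} and Dudley's bound, $\sup_{t,t'\in Q_i}|X^b_{t'}-X^b_t|$ is therefore a supremum of size $Cr^H$ over $\call_i$. Lemma \ref{bias} gives the first inequality.

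Now let $\Psi_i=\sup_{u\in Q_i}|\Theta^b_u-\Theta^{b'}_u|$. It vanishes if $b=0$, and otherwise $u-b\ge r$ on $Q_i$. We bound the supremum by the absolute value at one point plus the integral of the absolute value of the derivative in $u$. Then \eqref{kernel} shows that $\Psi_i$ is a supremum of size $Cr^{H-1}$ over $\call_i$. By Lemma \ref{bias},
$$
\E\sup_{u\in\Delta}\big|\Theta_u^{a_r(\theta)}-\Theta_u^{a_{2r}(\theta)}\big|\le Cr^{H-1}.
$$
We apply this with $r,2r,4r,\dots$ and add the results. The intervals $\Delta$ increase, $a_{2^jr}(\theta)=0$ for large $j$, and $H<1$. The second inequality follows.
\qed

\noindent{\bf Proof of Theorem \ref{osc}.}
Let $\epsilon\in(0,1)$. We construct $\theta$ by \eqref{scheme} with $\bar p=1$ and with $f-\epsilon$ in place of $f$. Rounding $\tau_0$ up to $\T$ and using \eqref{nearopt}, we can choose $N$ and $\delta$ so that
$$
\E[R_\theta-\epsilon\theta]\ge\E[R_{\tau_0}-\epsilon\tau_0]-\epsilon^2 .
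$$
Since $\E R_\theta\le I_0=\E R_{\tau_0}$, it follows that $\E\theta\le\E\tau_0+\epsilon$ and $I_0-\E R_\theta\le2\epsilon$. The process $Y_t+\int_0^tf_s\,ds$ is a supermartingale, so
$$
\E[Y_\theta-h_\theta]\le I_0-\E R_\theta\le2\epsilon .
$$
Now $Y-h$ is continuous, nonnegative, and positive on $[0,\tau_0)$. Hence $(\tau_0-\theta)^+\to0$ in probability as $\epsilon\to0$, and
$$
\E|\theta-\tau_0|=\E[\theta-\tau_0]+2\E(\tau_0-\theta)^+\to0 .
$$
We conclude by passing to the limit in the last assertion of Lemma \ref{local}, using the continuity of $h$.
\qed

From here on the constants may depend on $G$ and $f$.

\medskip
\noindent{\bf Conclusion of the proof of Theorem \ref{value}.}
We improve a nearly optimal constrained rule by waiting a little longer whenever the recent noise predicts a rise.

{\em Step 1: nearly optimal rules stop inside $(0,1)$.} We first check that
\begin{equation}\label{strict}
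I_0>\max(0,\E R_1).
\end{equation}
The variable $\E[R_{1/2}-R_1|\calf_{1/2}]$ is Gaussian and nondegenerate. Choosing between the dates $1/2$ and $1$ according to its sign gives more than $\E R_1$. By \eqref{A2}, the centered Gaussian variable $\E[h_{2t}-h_t|\calf_t]$ has standard deviation at least $ct^H$. Choosing between $t$ and $2t$ according to its sign gives at least $ct^H-2t\|f\|_\infty$, which is positive for small $t$.

It follows that there exist $t_0\in(0,1/4)$ and $c_1>0$ such that, for every randomized stopping time $\theta$,
\begin{equation}\label{interior}
\E R_\theta\ge I_0-c_1\quad\Longrightarrow\quad\P(t_0\le\theta\le1-t_0)\ge c_1 .
\end{equation}
Otherwise we could find $t_m\to0$ and $\theta_m$ with $\E R_{\theta_m}\to I_0$ and $\P(t_m\le\theta_m\le1-t_m)\to0$. Since $R$ is continuous and $R_0=0$, we would have $R_{\theta_m}-R_11_{\theta_m\ge t_m}\to0$ in $L^1$. But
$$
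\E[R_11_{\theta_m\ge t_m}]\le\E\big[(\E[R_1|\calf_{t_m}])^+\big]\to(\E R_1)^+,
$$
which contradicts \eqref{strict}.

{\em Step 2: choice of the rule.} Let $r=1/n$. To treat $I^n_0={\rm val}(n,1)$ we take $N=n$ and $\bar p=1$. To treat $J^n_0$ we take $N$ large and $\bar p=1-e^{-n/N}$. In the latter case a control $\nu\le n$ in \eqref{rep} defines the $(N,\bar p)$-rule that stops at $s\in(0,1)$ with probability $1-\exp(-\int_{s-1/N}^s\nu_u\,du)$. This rule rounds the jump time up to $\T$, so that $\liminf_N{\rm val}(N,\bar p)\ge J^n_0$ by the continuity of $R$.

In both cases the rule \eqref{scheme} satisfies
\begin{equation}\label{resol}
\hat S_s(r/2)\ge e^{-1/2},\qquad r\le s\le1-r .
\end{equation}
By \eqref{nearopt} we can arrange that $\E R_\theta$ is at least $I_0^n$, respectively $J^n_0$, minus an arbitrarily small amount. For large $n$ we have $6r\le t_0$, and the upper bounds allow us to apply \eqref{interior}. We will show that for such $n$
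\begin{equation}\label{goal}
I_0-\E R_\theta\ge c\,r^H,
\end{equation}
with $c$ independent of $n,N,\delta$. This proves the lower bounds for all $n\ge n_0$, say. They then hold for every $n$, because $J_0^n\le J_0^{n_0n}$ and $I_0^n\le I_0^{n_0n}$.

{\em Step 3: the improvement.} Let $x=\epsilon r$, with $\epsilon\in(0,1)$ to be chosen, and let $\T_0=\T\cap[t_0,1-t_0]$. For $s\in\T_0$ the time $a=a_r(s)$ satisfies $2r\le s-a<3r$. Set
$$
k_s(v)=1_{a<v<s}\int_s^{s+x}\kappa(u,v)\,du,\qquad\text{so that}\qquad
\E[X^a_{s+x}-X^a_s|\calf_s]=-W(k_s).
$$
Let $\gamma=\min(H/4,1-H)$. Then
\begin{equation}\label{ks}
\|k_s\|\ge c\,x^H,\qquad0\le k_s(v)\le C\,x^{H+\gamma}(s-v)^{-1/2-\gamma}\quad(v<s).
\end{equation}
The first bound follows from \eqref{A2} on $s-x<v<s$. The second follows from \eqref{A2} and the inequality $(y+z)^{H-3/2}\le y^{-1/2-\gamma}z^{H-1+\gamma}$ for $y,z>0$.

Let $\theta'=\theta+x$ if $\theta\in\T_0$ and $W(k_\theta)<0$, and $\theta'=\theta$ otherwise. This is a randomized stopping time. Let $q_s=\rho_{s-}p_s=\P(\theta=s|\calf_1)$, which is $\calf_s$-measurable. By \eqref{split} and the second inequality of Lemma \ref{local},
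\begin{equation}\label{gain}
I_0-\E R_\theta\ge\E[R_{\theta'}-R_\theta]\ge\sum_{s\in\T_0}\E[q_s\,W(k_s)^-]-Cx\,r^{H-1}-x\|f\|_\infty .
\end{equation}
The variable $W(k_s)^-$ is a supremum of size $\|k_s\|$ over the line spanned by $k_s$. Lemma \ref{gauss}(a) gives
\begin{equation}\label{cov}
\E[q_s\,W(k_s)^-]\ge\frac{\|k_s\|}{\sqrt{2\pi}}\,\E q_s-\E|\partial_{k_s}q_s| .
\end{equation}

It remains to bound the last term. By the product rule,
$$
|\partial_{k_s}q_s|\le\rho_{s-}\beta''(U_s)\,\partial_{k_s}U_s+\sum_{0<s'<s}\rho_{s'-}\beta''(U_{s'})\,\partial_{k_s}U_{s'}\;\rho_{s',s-}\,p_s .
$$
For $s'\le s$ the derivative $\partial_{k_s}U_{s'}$ vanishes unless $s'>a_r(s)$. In that case $r\le s'\le1-r$, and \eqref{DU}, \eqref{resol} and \eqref{ks} give
$$
\partial_{k_s}U_{s'}\le C\,x^{H+\gamma}\,\hat S_{s'}(r/2)\int_0^{3r}y^{-1/2-\gamma}g_{s'}(y)\,dy .
$$
This bound does not depend on $s$, and $\sum_{s>s'}\rho_{s',s-}\,p_s=1$. By Lemma \ref{ties}, and since $\gamma<H/2$,
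$$
\sum_{s\in\T_0}\E|\partial_{k_s}q_s|\le C\,x^{H+\gamma}\int_0^{3r}y^{-1/2-\gamma}\big\langle g(y)\hat S(r/2)\big\rangle\,dy\le C\,x^{H+\gamma}r^{-\gamma}=C\epsilon^\gamma x^H .
$$
Combining this with \eqref{interior} and \eqref{ks}-\eqref{cov}, we find
$$
I_0-\E R_\theta\ge(\epsilon r)^H\big(c\,c_1-C\epsilon^\gamma-C\epsilon^{1-H}\big),
$$
where $c$ and $C$ do not depend on $\epsilon,n,N,\delta$. A small fixed $\epsilon$ yields \eqref{goal}.
\qed

\noindent{\bf Proof of Theorem \ref{process}.}
Since $\eta$ is independent of $W$ and $\P(\eta>1)=e^{-1}$, the norm of $\bar Y-\bar Y^n$ lies between $e^{-1/2}\|Y-Y^n\|_{\cals^2}$ and $\|Y-Y^n\|_{\cals^2}$. So we only consider $Y-Y^n$.

Let $\omega_n=\sup_{|t-s|\le1/n}|R_t-R_s|$. By \eqref{A1}, Dudley's bound and Gaussian concentration, $\|\omega_n\|_{L^2(\P)}\le Cn^{-H}\sqrt{\log n}$. An increment of $R$ over an interval of length $z/n$ is at most $(1+z)\omega_n$. Taking $\nu_u=n1_{u>\tau_t}$ in \eqref{rep} we therefore get
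$$
0\le Y_t-Y^n_t\le2\,\E[\omega_n|\calf_t],
$$
and Doob's inequality gives the upper bound.

For the lower bound we may work on the canonical Wiener space and, by Theorem \ref{value}, assume that $n$ is large. Let $U^n=h-Y^n$, so that $U^n\le Y-Y^n$. Put
$$
b=\frac H6\sqrt{\log n},\qquad\lambda=3\sqrt{\log n}.
$$
For $t\in[2/n,1-1/n]$ let $k=\sqrt n\,1_{[t-1/n,t]}$ and consider the shift $W\mapsto W+b\int_0^\cdot k(v)\,dv$. For $u\ge t$ it decreases $R_u-R_t$ by the deterministic amount
$$
b\sqrt n\int_t^u\!\int_{t-1/n}^t\kappa(u',v)\,dv\,du' .
$$
This amount is nonnegative, and it is at least $c\,b\,n^{-H}$ when $u\ge t+1/n$. For every control, $\mu^\nu_t([t+1/n,1])\ge e^{-1}$. The shift preserves null sets, commutes with $\E[\,\cdot\,|\calf_t]$ and maps the set of controls onto itself. By \eqref{rep} it therefore increases $U^n_t$, almost surely, by at least
$$
\ell_n:=c_2\,b\,n^{-H},
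$$
where $c_2>0$ does not depend on $n$ and $t$.

Fix $z\in[0,1/n)$ and let $t_1<t_2<\dots$ be the points of $z+n^{-1}\mathbb Z$ in $[2/n,1-1/n]$. Let
$$
E_i=\{U^n_{t_j}\le\ell_n\text{ for all }j<i\},\qquad E_i'=E_i\cap\{U^n_{t_i}>\ell_n\}.
$$
The events $E'_i$ are disjoint. Since $E_i\in\calf_{t_i-1/n}$, the shift associated with $t=t_i$ sends $E_i\cap\{U^n_{t_i}>0\}$ into $E_i'$, up to a null set. By the Cameron--Martin formula,
\begin{eqnarray*}
\P(E_i\cap\{U^n_{t_i}>0\})&\le&\E\big[1_{E'_i}\,e^{bW(k)-b^2/2}\big]\\
&\le&e^{b\lambda}\,\P(E_i')+\P(W(k)>\lambda-b)\;\le\;n^{H/2}\,\P(E'_i)+n^{-2}.
\end{eqnarray*}
The event $\Omega_n=\{\sup_tU^n_t\le\ell_n\}$ is contained in every $E_i$. Summing over $i$ gives
$$
\E\Big[1_{\Omega_n}\sum_i(U^n_{t_i})^+\Big]\le\ell_n\,(n^{H/2}+1),
$$
and the right side tends to zero. Averaging over $z$ and recalling \eqref{pen}, we obtain
$$
\E\big[1_{\Omega_n}(K^n_{1-1/n}-K^n_{2/n})\big]\to0 .
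$$
Since $K^n\to K$ in $\cals^2$ and $K$ is continuous, $\E[1_{\Omega_n}K_1]\to0$. Hence $\liminf_n\P(\Omega_n^c)\ge\P(K_1>0)$. This probability is positive, because $\E K_1=I_0-\E R_1>0$ by \eqref{strict}. The lower bound follows from $\|Y-Y^n\|_{\cals^2}\ge\ell_n\,\P(\Omega_n^c)^{1/2}$.
\qed

\noindent{\bf Proof of Corollary \ref{extra}.}
Let $e(n)=n^H(I_0-J_0^n)$, which lies in $[c,C]$ by Theorem \ref{value}. Then
$$
n^H\Big(I_0-\sum_jw_jJ_0^{m_jn}\Big)=\sum_jw_jm_j^{-H}e(m_jn).
$$
We average this identity over $n=L\,m_1^{i_1}\cdots m_q^{i_q}$, with $(i_1,\dots,i_q)\in\{0,\dots,L-1\}^q$. The average of $e(m_jn)$ differs from that of $e(n)$ by at most $C/L$, and the latter is at least $c$. Letting $L\to\infty$ proves the inequality, and the proof for $I^n_0$ is the same. Finally, by Rolle's theorem, a nontrivial linear combination of $q$ distinct real exponentials has at most $q-1$ real zeros.
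\qed

\end{document}
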